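# Long-Time Bias of Normalizing Constants Estimated using Ensemble Kalman–Bucy Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we ask whether the normalizing constant returned by an ensemble Kalman–Bucy filter (EnKBF), rather than its logarithm, is unbiased given the data. With $N$ particles and time horizon $t$, the logarithm has a bias of order $t/N$. We prove that, for detectable linear Gaussian models, the normalizing constant itself has relative conditional bias $\mathcal O(\sqrt t/N)$. The bound holds for the interacting particles, uniformly over fine Euler levels. It is sharp for the vanilla and deterministic EnKBFs: a single run degenerates at times of order $N$, but its conditional mean degenerates only at times of order $N^2$. We identify the log-normal limit on both scales. The bound extends to the multilevel estimator of the normalizing constant. In contrast, for these two filters the exponential of the multilevel log-estimator has infinite conditional mean. Finally, the pseudo-marginal posterior built on the EnKBF is asymptotically exact when $N\gg\sqrt t$, and can fail to be so when $N\asymp\sqrt t$.

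**Keywords**: Ensemble Kalman–Bucy Filter, Normalizing Constant, Multilevel Monte Carlo, Pseudo-Marginal Methods, Parameter Estimation

## 1 Introduction

In a filtering problem one infers a hidden signal from noisy measurements that arrive over time. We consider the linear Gaussian model

$$dY_t=CX_t\,dt+R^{1/2}dV_t,\qquad dX_t=AX_t\,dt+Q^{1/2}dW_t,\tag{1.1}$$

where $X_t\in\mathbb R^{d_x}$, $Y_t\in\mathbb R^{d_y}$, and $V,W$ are independent Brownian motions. We write $\mathscr F_t=\sigma(Y_s:s\le t)$. The normalizing constant $Z_t$ of the filter is the likelihood of the data, and so it enters Bayes factors and posterior distributions. Particle filters estimate it without bias given the data [9], which is why they can be used in exact pseudo-marginal MCMC [1].

Crisan et al. [7] introduced an estimator $Z^N_t$ based on an EnKBF with $N$ particles. They noted that it is biased, and turned to its logarithm. For the vanilla and deterministic filters they bounded the error of $\log Z_t^N$ by $\sqrt{t/N}+t/N$ and its conditional bias by $(t+\sqrt t)/N$. These bounds assume that $A+A^\top$ is negative definite and that $C^\top R^{-1}C$ is a multiple of the identity. Ruzayqat et al. [17] built a multilevel version from the filter of [5]. Their Algorithm 1 has two outputs: a telescoping sum $Z^{ML}_t$ of normalizing constants, and a telescoping sum $U^{ML}_t$ of their logarithms. Their analysis treats the second output, with i.i.d. particles in place of the interacting ones. Other long-time results for ensemble filters, such as [3, 6, 10, 11], concern the state estimate and the sample covariance.

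We study the first output. *Given the data, over how long a record is the ensemble normalizing constant correct on average?* The bounds above say nothing useful once $t$ is comparable to $N$. Yet this is the relevant regime, since pseudo-marginal samplers are tuned with $N\propto t$ [2], and correlated ones with $N$ as small as order $\sqrt t$ [8]. Such samplers have been run with discrete-time ensemble Kalman filters [12, 15]. Drovandi et al. [12] observed empirically that the resulting posterior depends only weakly on $N$. We know of no previous result that quantifies this on long records.

### 1.1 Contributions

- We show that the ensemble contributes a relative conditional bias of order $\sqrt t/N$ (Theorem 3.1). The signal may be unstable and partially observed. For the deterministic-transport filter the bias is of order $1/N$ at all times.
- We show that $N^2$ is the exact horizon for the vanilla and deterministic filters. On that scale we obtain a log-normal limit with an explicit variance, which includes the effect of the time step (Theorem 3.2).
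- We separate the two multilevel outputs. The estimator $Z^{ML}_t$ inherits the bias bound, whereas for the vanilla and deterministic filters $\exp(U^{ML}_t)$ has infinite conditional mean (Theorem 3.3).
- We bound the total variation error of the pseudo-marginal posterior, and show that the threshold $N\asymp\sqrt t$ is attained (Theorem 4.1).

The proofs read $Z^N_t$ as the exact likelihood of a model in which the ensemble generates its own observations. In that model the error of the ensemble mean has a deterministic stable drift matrix. The conditional mean of $Z^N_t$ is then found by filtering the ensemble itself, and to leading order this nonlinear filter closes on polynomials of degree four.

### 1.2 Outline

Section 2 describes the filters. Section 3 states the results on normalizing constants, and Section 4 applies them to parameter estimation. Section 5 concludes. All proofs are in the Appendix.

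## 2 Model and Background

In this section we fix our assumptions and write the three filters of [17] in a common form.

### 2.1 Kalman–Bucy Filters

Replacing $(Y,C)$ by $(R^{-1/2}Y,R^{-1/2}C)$, we take $R=Id$. Put $S=C^\top C$, let $Y_0=0$, and let $X_0\sim\mathcal N(\mathcal M_0,\mathcal P_0)$ be independent of $(V,W)$. The conditional mean and covariance of the signal solve

$$d\mathcal M_s=A\mathcal M_sds+\mathcal P_sC^\top(dY_s-C\mathcal M_sds),\qquad\partial_s\mathcal P_s=\mathrm{Ricc}(\mathcal P_s),$$

where $\mathrm{Ricc}(p)=Ap+pA^\top-pSp+Q$. We use two assumptions.

**(A1)** $Q$ and $\mathcal P_0$ are positive definite, $C\ne0$, and $(A,C)$ is detectable.

**(A2)** $A$ is Hurwitz, that is, its eigenvalues have negative real parts.

Assumption (A1) is always in force. It implies that $\mathcal P_s$ stays in a compact set of positive definite matrices and converges exponentially fast to a limit $P$, and that $F:=A-PS$ is Hurwitz [4]. We need (A2) only to compare a discretized filter with the continuous one.

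### 2.2 Ensemble Kalman–Bucy Filters

For a level $l\in\mathbb N$, let $\Delta=\Delta_l=2^{-l}$ and $\underline s=\Delta\lfloor s/\Delta\rfloor$. The level $l=\infty$ stands for continuous time, with $\Delta=0$ and $\underline s=s$.

Let $N>d_x$. Draw $\xi^1_0,\dots,\xi^N_0$ independently from $\mathcal N(\mathcal M_0,\mathcal P_0)$, and let $B^1,\dots,B^N$ be independent Brownian motions. All of these are independent of each other and of $Y$. The particles follow

$$d\xi^i_s=Am_{\underline s}ds+p_{\underline s}C^\top(dY_s-Cm_{\underline s}ds)+G(p_{\underline s})(\xi^i_{\underline s}-m_{\underline s})ds+\sigma(p_{\underline s})dB^i_s,\tag{2.1}$$

where $m$ is the sample mean and $p_{\underline s}$ is the sample covariance, with divisor $N-1$. The coefficients are as follows.

| Variant | $G(p)$ | $\sigma(p)$ | $\sigma\sigma^\top(p)$ |
|---|---|---|---|
| **(F1)** vanilla | $A-pS$ | $[\,Q^{1/2},\,-pC^\top]$ | $Q+pSp$ |
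| **(F2)** deterministic | $A-\frac12pS$ | $Q^{1/2}$ | $Q$ |
| **(F3)** deterministic-transport | $A-\frac12pS+\frac12Qp^{-1}$ | $0$ | $0$ |

In each case $Gp+pG^\top+\sigma\sigma^\top=\mathrm{Ricc}(p)$. For (F3) this requires the factor $\frac12$ in front of $Qp^{-1}$, which is not displayed in [17]. A pseudo-inverse is used if $p$ is singular. For well-posedness when $l=\infty$, see [3].

The mean-field counterparts of $m$ and $p$ start from $(\mathcal M_0,\mathcal P_0)$ and solve

$$dM^l_s=AM^l_{\underline s}ds+P^l_{\underline s}C^\top(dY_s-CM^l_{\underline s}ds),\qquad\partial_sP^l_s=\Phi(P^l_{\underline s}),\tag{2.2}$$

where $\Phi(p)=\mathrm{Ricc}(p)+\Delta\,G(p)pG(p)^\top$. We refer to this system as the case $N=\infty$.

### 2.3 Multilevel EnKBFs

Fix levels $l_*<L<\infty$ and ensemble sizes $N_{l_*},\dots,N_L$. One runs (2.1) at level $l_*$ with $N_{l_*}$ particles. For each $l>l_*$ one runs two ensembles of size $N_l$, at levels $l$ and $l-1$, which share their initial particles and Brownian motions. Different values of $l$ use independent random inputs.

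## 3 Normalizing Constant Estimation

In this section we define the estimators and state our main results. Time horizons $t$ are positive integers.

### 3.1 Normalizing Constants

For an adapted process $a$, set

$$\mathcal E_t(a_s)=\exp\Big(\int_0^t\langle Ca_s,dY_s\rangle-\frac12\int_0^t|Ca_s|^2ds\Big).$$

The normalizing constant, its discretization and the estimator of [7, 17] are

$$Z_t=\mathcal E_t(\mathcal M_s),\qquad Z^l_t=Z_t^{\infty,l}=\mathcal E_t(M^l_{\underline s}),\qquad Z^{N,l}_t=\mathcal E_t(m_{\underline s}).$$

The expectation $\mathbb E$ is over both the ensemble and data drawn from (1.1). Thus $\mathbb E[\,\cdot\,|\mathscr F_t]$ averages over the ensemble with the data held fixed.

Three constants appear in the limits for (F1) and (F2). Put $\Sigma=\sigma\sigma^\top(P)$, write $H^{(s)}=e^{sF}He^{sF^\top}$ for a matrix $H$, and define

$$J=\int_0^\infty\Sigma^{(s)}ds,\qquad K=\int_0^\infty e^{sF^\top}Se^{sF}ds,\qquad h(z)=\frac12\int_0^\infty\langle z,\Sigma^{(s)}z\rangle\langle z,P^{(s)}z\rangle ds,$$

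$$\Omega=\int_0^\infty\Big[P^{(s)}S\Sigma^{(s)}+\Sigma^{(s)}SP^{(s)}+\mathrm{tr}(S\Sigma^{(s)})P^{(s)}+\mathrm{tr}(SP^{(s)})\Sigma^{(s)}\Big]ds.$$

For a polynomial $f$ in $z\in\mathbb R^{d_x}$, let $\partial_af=(C\nabla f)_a$ and $\mathcal Lf=\langle F^\top z,\nabla f\rangle$, so that $e^{s\mathcal L}f(z)=f(e^{sF^\top}z)$. The constants are

$$\alpha=\mathrm{tr}\big(K(\Sigma+\Omega)\big),\qquad\gamma=\tfrac12\mathrm{tr}(PSPS),\qquad\kappa=\kappa_2+\kappa_4,$$

where

$$\kappa_2=\mathrm{tr}(KJSJ),\qquad\kappa_4=\sum_{a_1,\dots,a_4=1}^{d_y}\int_{\mathbb R_+^3}\big(\partial_{a_1}e^{s_1\mathcal L}\partial_{a_2}e^{s_2\mathcal L}\partial_{a_3}e^{s_3\mathcal L}\partial_{a_4}h\big)^2ds_1ds_2ds_3.$$

All of them are positive. Indeed $C\ne0$, the matrices $P,\Sigma,J$ are positive definite, and $\Omega$ is positive semi-definite by (C.4) below. For $\kappa_4$, take all indices equal to that of a nonzero row $c$ of $C$. The integrand at the origin is then $(24h(c))^2>0$.

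When $d_x=1$, with $\mu=\sqrt{A^2+QS}$ and $P=(A+\mu)/S$, the formulas reduce to

$$\alpha=\frac{S\Sigma}{2\mu}\Big(1+\frac{SP}{\mu}\Big),\qquad\gamma=\frac{S^2P^2}{2},\qquad\kappa=\frac{S^2\Sigma^2}{8\mu^3}\Big(1+\frac{3S^2P^2}{2\mu^2}\Big).$$

### 3.2 Single-level EnKBF

Put $\bar t=t$ for (F1) and (F2), and $\bar t=1$ for (F3).

**Theorem 3.1.** *There exist $l_0$ and $\mathsf C<\infty$, depending only on the model, such that for each variant and all $t\in\mathbb N$, $N>d_x$ and $l_0\le l\le\infty$,*

$$\mathbb E\bigg[\frac{|Z^{N,l}_t-Z^l_t|}{Z_t}\bigg]\le\mathsf C\sqrt{\frac{\bar t}{N}},\qquad\quad\mathbb E\bigg[\frac{\big|\mathbb E[Z^{N,l}_t|\mathscr F_t]-Z^l_t\big|}{Z_t}\bigg]\le\mathsf C\,\frac{\sqrt{\bar t}}{N}.\tag{3.1}$$

*Under (A2) we also have $\mathbb E|Z^l_t/Z_t-1|\le\mathsf C\sqrt{t\Delta_l}$.*

Let $\mathrm{LN}(v)$ be the law of the exponential of a $\mathcal N(-v/2,v)$ variable, and let $\mathrm{LN}(\infty)$ be the point mass at $0$.

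**Theorem 3.2.** *Consider (F1) or (F2). Let $(N,l,t)$ vary along any sequence with $N\to\infty$ and $l\to\infty$. The values $N=\infty$ and $l=\infty$ are allowed. Assume (A2) unless $l\equiv\infty$. Then, for $v\in[0,\infty]$:*

*(a) if $t(\alpha N^{-1}+\gamma\Delta_l)\to v$, then $Z^{N,l}_t/Z_t\Rightarrow\mathrm{LN}(v)$;*

*(b) if $t(\kappa N^{-2}+\gamma\Delta_l)\to v$, then*

$$\frac{\mathbb E[Z^{N,l}_t|\mathscr F_t]}{Z_t}\Rightarrow\mathrm{LN}(v),\qquad\mathbb E\bigg|\frac{\mathbb E[Z^{N,l}_t|\mathscr F_t]}{Z_t}-1\bigg|\to2\,\mathrm{erf}\big(\sqrt{v/8}\big).$$

In particular, the relative conditional bias vanishes if and only if $t=o(N^2)$ and $t\Delta_l\to0$. In continuous time with $N\ll t\ll N^2$, a typical run is negligible compared with $Z_t$, although the average over runs is asymptotically $Z_t$.

Part (a) is an analogue, averaged over the data, of the particle filter limit of Bérard et al. [2]. Part (b) has no counterpart there, as particle filters are exactly unbiased.

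**Remark 3.1.** The horizon cannot be extended by an additive inflation of order $1/N$. Suppose the particles use $Q+\Theta/N$ in place of $Q$, for a fixed symmetric $\Theta$. In the proof this only adds $\frac12\langle z,\Theta z\rangle$ to the source term of (C.2). The choice $\Theta=-\Sigma$, which is a deflation, removes $\kappa_2$. No choice changes $\kappa_4$.

**Remark 3.2.** The term $\gamma\Delta_l$ arises because $\mathcal M_s-\mathcal M_{\underline s}$ is of order $\Delta_l^{1/2}$ and is integrated against $dY_s$. The proof of Lemma B.2 applies equally under the law of the data. It shows that $\mathbb E|\log Z^l_t-\log Z_t|^2$ has exact order $\Delta_l$ for fixed $t$, rather than the order $\Delta_l^2$ stated in [17, Lemma B.4]. We do not use the estimates of [17].

### 3.3 Multilevel EnKBF

The two outputs of [17, Algorithm 1] are

$$Z^{ML}_t=Z^{N_{l_*},l_*}_t+\sum_{l=l_*+1}^L\big(Z^{N_l,l}_t-Z^{N_l,l-1}_t\big),\qquad U^{ML}_t=\log Z^{N_{l_*},l_*}_t+\sum_{l=l_*+1}^L\log\frac{Z^{N_l,l}_t}{Z^{N_l,l-1}_t}.$$

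The first is a signed sum. When a positive estimator is needed, it is therefore tempting to use $\exp(U^{ML}_t)$.

**Theorem 3.3.** *(a) For each variant, if $l_*\ge l_0$, then*

$$\mathbb E\bigg[\frac{\big|\mathbb E[Z^{ML}_t|\mathscr F_t]-Z^L_t\big|}{Z_t}\bigg]\le\mathsf C\sqrt{\bar t}\sum_{l=l_*}^L\frac1{N_l},$$

*where $\mathsf C$ depends only on the model.*

*(b) For (F1) and (F2), if $L\ge3$, then $\mathbb E[\exp(U^{ML}_t)|\mathscr F_t]=\infty$ almost surely, for every $t\in\mathbb N$ and all finite ensemble sizes.*

The allocation $N_l\asymp2^{2L-l}(L-l_*+1)$ of [17] gives $\sum_lN_l^{-1}=\mathcal O(\Delta_L)$. The interaction therefore contributes less bias than the finest time step does.

Part (b) is caused by rare excursions of the Euler scheme, a mechanism familiar from [14]. It does not bear on the typical accuracy of $U^{ML}_t$ as a log-likelihood.

## 4 Parameter Estimation

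In this section $(A,C,Q,\mathcal M_0,\mathcal P_0)$ depend continuously on a parameter $\theta$ in a compact set, with prior $\Pi$. We assume (A1) for every $\theta$. Define

$$\Pi_t(d\theta)\propto Z_{t,\theta}\,\Pi(d\theta),\qquad\Pi^{N,l}_t(d\theta)\propto\mathbb E[Z^{N,l}_{t,\theta}|\mathscr F_t]\,\Pi(d\theta).$$

The first measure is the true posterior. The second is the target of a pseudo-marginal chain, correlated or not, that is run with the EnKBF [1, 8]. Let $\overline{\mathbb E}$ denote expectation when $\theta\sim\Pi$ and the data follow (1.1) with parameter $\theta$.

**Theorem 4.1.** *(a) There exist $l_0$ and $\mathsf C$ such that, for $t\in\mathbb N$, $N>d_x$ and $l_0\le l\le\infty$,*

$$\overline{\mathbb E}\,\|\Pi^{N,l}_t-\Pi_t\|_{TV}\le\mathsf C\Big(\frac{\sqrt{\bar t}}N+\sqrt{t\Delta_l}\Big).$$

*For finite $l$ we assume here that (A2) holds for every $\theta$.*

*(b) Consider (F1) or (F2) with $l=\infty$. Suppose that only the noise level is unknown, $Q=\theta Q_0$, and that $\Pi$ has a continuously differentiable density with compact support in $(0,\infty)$. If $N\to\infty$ and $t/N^2\to\tau\in(0,\infty)$, then*

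$$\liminf\,\overline{\mathbb E}\,\|\Pi^{N,\infty}_t-\Pi_t\|_{TV}>0.$$

With the usual tuning $N\propto t$, the ensemble thus perturbs the posterior by $\mathcal O(t^{-1/2})$. This supports, in the Kalman–Bucy setting, the weak dependence on $N$ observed in [12]. The correlated sampler of [12, Section 3.2] is designed to allow smaller ensembles. Part (b) shows that at $N\propto\sqrt t$, the smallest order suggested in [8], the error in the target need not vanish.

## 5 Conclusion

The vanilla and deterministic EnKBF normalizing constants have two horizons. Their noise becomes visible at $t\asymp N$, and their conditional bias only at $t\asymp N^2$. Telescoping on the natural scale preserves the bias bound, while telescoping on the logarithmic scale and exponentiating destroys integrability.

Our results concern well-specified linear Gaussian models, and we have not tracked the dependence of $\mathsf C$ on the dimension. Nonlinear or misspecified models, the discrete-time filter of [12], and the variance of $Z^{ML}_t$ on long records are not treated here.

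# Appendix

## A Analysis for the Ensemble under a Change of Measure

Constants $\mathsf C$ depend only on the model, and $\mathsf C_q$ also on $q$. Fix $\lambda\in(0,1]$ such that $|\mathcal P_s-P|\le\mathsf Ce^{-\lambda s}$ and $|e^{sF}|\le\mathsf Ce^{-2\lambda s}$.

We write $\mathcal A$ for the generator of the action of $e^{sF}$ on tensors of order one to four. Thus $\mathcal Ax=Fx$ on vectors, $\mathcal Ax=Fx+xF^\top$ on matrices, and $\mathcal A=\mathcal L$ on homogeneous polynomials. Under (A2) we also allow $\mathcal A=A$, decreasing $\lambda$ if necessary. In every case $|e^{s\mathcal A}|\le\mathsf Ce^{-2\lambda s}$.

A *weight* is a positive function $w_s=a+be^{-\lambda s}$ with $a,b\ge0$. We write $x_s=\mathcal O(w_s)$ if $\|x_s\|_{\mathbb L_q}\le\mathsf C_qw_s$ for all $q\ge2$. The symbol $d\mathcal O(w_s)$ denotes an Itô differential whose drift and diffusion coefficients are both $\mathcal O(w_s)$.

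**Lemma A.1.** *There exist $r_0>0$ and $l_0$ such that the following holds for $l\ge l_0$, on any interval $[0,T]$. Suppose that $x$ has locally bounded moments, that $x_0=\mathcal O(w_0)$, and that*

$$dx_s=(\mathcal Ax_{\underline s}+y_s)ds+d\mathcal O(w_s),\qquad|y_s|\le(r_0+\mathsf Ce^{-\lambda s})|x_{\underline s}|.$$

*Then $x_s=\mathcal O(w_s)$, $\;x_s-x_{\underline s}=\mathcal O(\sqrt\Delta\,w_s)$ and $\sup_{k\le s\le k+1}|x_s|=\mathcal O(w_k)$. The same is true if $x_s$ replaces $x_{\underline s}$ in the hypothesis.*

*Proof.* Let $\varphi(t)=\sup_{s\le t}\|x_s\|_{\mathbb L_q}/w_s$. We use that $w_s\le e^{\lambda(t-s)}w_t$ for $s\le t$. By the Minkowski and Burkholder–Davis–Gundy (BDG) inequalities,

$$\|x_s-x_{\underline s}\|_{\mathbb L_q}\le\big(\mathsf C\Delta\varphi(s)+\mathsf C_q\sqrt\Delta\big)w_s.$$

Write $\mathcal Ax_{\underline s}=\mathcal Ax_s-\mathcal A(x_s-x_{\underline s})$ and apply variation of constants. The same two inequalities give

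$$\varphi(t)\le\mathsf C_q+\mathsf C(r_0+\Delta)\varphi(t)+\mathsf C\int_0^te^{-\lambda s}\varphi(s)ds.$$

Choose $r_0$ and $l_0$ so that $\mathsf C(r_0+\Delta)\le\frac12$. Grönwall's lemma then bounds $\varphi$ uniformly in $t$. The other two estimates follow from the equation and BDG. With $x_s$ in place of $x_{\underline s}$, the increment term is absent. ∎

### A.1 Sample mean and covariance

Fix a small $r>0$. We require that $G$ and $\sigma$ have bounded derivatives within distance $2r$ of $\{\mathcal P_s\}_{s\ge0}$, and that the terms $\mathsf Cr$ below are at most $r_0/2$. We increase $l_0$ whenever needed.

As long as $x=P^l-\mathcal P$ satisfies $|x|\le r$, we have

$$\partial_sx_s=\mathcal Ax_{\underline s}+y_s+\mathcal O(\Delta),\qquad|y_s|\le\mathsf C(r+e^{-\lambda s})|x_{\underline s}|.$$

Lemma A.1 gives $|x|\le\mathsf C\Delta<r$ on that interval, so the interval is all of $[0,\infty)$. Hence

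$$|P^l_{\underline s}-\mathcal P_s|\le\mathsf C\Delta,\qquad F^l_s:=A-P^l_{\underline s}S=F+\mathcal O(\Delta+e^{-\lambda s}).\tag{A.1}$$

Let $\bar B=N^{-1}\sum_iB^i$, and let $\mathscr B$ be the $\sigma$-field generated by all $\xi^i_0$ and $B^i$. Averaging (2.1) gives

$$dm_s=Am_{\underline s}ds+p_{\underline s}C^\top(dY_s-Cm_{\underline s}ds)+\sigma(p_{\underline s})d\bar B_s.$$

The centred particles do not involve $Y$, so $p$ is $\mathscr B$-measurable. To describe its evolution, set

$$\zeta^i_s=\big(Id+\Delta G(p_{\underline s})\big)(\xi^i_{\underline s}-m_{\underline s})+\sigma(p_{\underline s})\int_{\underline s}^sd(B^i-\bar B),\qquad\tilde p_s=\frac1{N-1}\sum_i\zeta^i_s\zeta_s^{i\top}.$$

At the right end of each grid cell, $\zeta^i$ tends to the new centred particle. Itô's formula for $\tilde p$ therefore shows that the grid values of $p$ are continuously interpolated by

$$dp_s=\Phi(p_{\underline s})ds+d\Upsilon_s,\qquad d\Upsilon_s=\frac1{N-1}\sum_i\Big[\zeta^i_s\big(\sigma(p_{\underline s})dB^i_s\big)^\top+\sigma(p_{\underline s})dB^i_s\,\zeta^{i\top}_s\Big].$$

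For $l=\infty$ these are the equations of [3, 11]. Since $\sum_i\zeta^i=0$, the martingales $\Upsilon$ and $\bar B$ are orthogonal. Moreover

$$d\langle\Upsilon_{ij},\Upsilon_{kn}\rangle_s=\frac{\Gamma_{ijkn}\big(\tilde p_s,\sigma\sigma^\top(p_{\underline s})\big)}{N-1}ds,\qquad\Gamma_{ijkn}(a,b)=a_{ik}b_{jn}+a_{in}b_{jk}+a_{jk}b_{in}+a_{jn}b_{ik}.\tag{A.2}$$

### A.2 Localization and change of measure

Let $\varrho=\inf\{s:|p_s-P^l_s|\ge r\}$ and $\chi_s=\mathbf 1\{s<\varrho\}$. Let $\mathcal A_s$ be the derivative of $\Phi$ at $P^l_{\underline s}$, so that $\mathcal A_s=\mathcal A+\mathcal O(\Delta+e^{-\lambda s})$. Starting from $\delta_0=p_0-\mathcal P_0$ and $\check m_0=m_0$, define

$$\begin{aligned}d\delta_s&=(\mathcal A_s\delta_{\underline s}+\mathcal R_s)ds+\chi_sd\Upsilon_s,\qquad\mathcal R_s=\chi_s\big[\Phi(p_{\underline s})-\Phi(P^l_{\underline s})-\mathcal A_s\delta_{\underline s}\big],\\ d\check m_s&=A\check m_{\underline s}ds+(P^l_{\underline s}+\delta_{\underline s})C^\top(dY_s-C\check m_{\underline s}ds)+\chi_s\sigma(p_{\underline s})d\bar B_s.\end{aligned}\tag{A.3}$$

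On $[0,\varrho]$ we have $\delta=p-P^l$ and $\check m=m$. Taylor's formula and the Cauchy–Schwarz inequality give, respectively,

$$|\mathcal R_s+\chi_s\delta_{\underline s}S\delta_{\underline s}|\le\mathsf C\Delta\chi_s|\delta_{\underline s}|^2,\qquad\chi_s(\tilde p_s-p_{\underline s})=\mathcal O(\sqrt\Delta).\tag{A.4}$$

Put $\check Z_t=\mathcal E_t(\check m_{\underline s})$. Let $\mathbb P_0$ be the measure under which $Y$ is a standard Brownian motion independent of $\mathscr B$. On $\mathscr B\vee\mathscr F_t$ the true law $\mathbb P$ has density $Z_t$ with respect to $\mathbb P_0$. For any variable $\Xi$ measurable for this $\sigma$-field, therefore,

$$\mathbb E\big[|\Xi|/Z_t\big]=\mathbb E_0|\Xi|,\qquad\mathbb E[\Xi|\mathscr F_t]=\mathbb E_0[\Xi|\mathscr F_t].\tag{A.5}$$

Under $\mathbb P_0$ and given $\mathscr B$, the processes $m$, $\check m$ and $M^l$ are Gaussian, with locally bounded means and covariances. Novikov's criterion on short intervals shows that $Z^{N,l}$, $\check Z$ and $Z^l$ are mean-one martingales given $\mathscr B$. As $\varrho$ is $\mathscr B$-measurable,

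$$\mathbb E_0|Z^{N,l}_t-\check Z_t|\le2\,\mathbb P(\varrho\le t).\tag{A.6}$$

Define $d\mathbb Q=\check Z_t\,d\mathbb P_0$. Given the data, this is the tilting of the auxiliary variables used in pseudo-marginal methods [1]. It leaves the law of $(\xi^i_0,B^i)_i$ unchanged. By Girsanov's theorem, $I_s=Y_s-\int_0^sC\check m_{\underline u}du$ is a $\mathbb Q$-Brownian motion independent of $\mathscr B$. Subtracting (2.2) from (A.3), the error $e=\check m-M^l$ satisfies

$$de_s=F^l_se_{\underline s}ds+\delta_{\underline s}C^\top dI_s+\chi_s\sigma(p_{\underline s})d\bar B_s.\tag{A.7}$$

The drift matrix in (A.7) is deterministic. **From here on, $\mathcal O$ refers to $\mathbb Q$.** For $N=\infty$ we set $e=\delta=0$ and $\varrho=\infty$. Let $\omega_s=1$ for (F1) and (F2), and $\omega_s=e^{-\lambda s}$ for (F3).

**Lemma A.2.** *For $x\in\{\delta,e\}$ we have $x_s=\mathcal O(\omega_s/\sqrt N)$ and $x_s-x_{\underline s}=\mathcal O(\omega_s\sqrt{\Delta/N})$. Moreover, for every $q\ge2$,*

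$$\mathbb P(\varrho\le t)\le\mathsf C_q\,\bar t\,N^{-q/2}.\tag{A.8}$$

*Proof.* Both initial values are $\mathcal O(N^{-1/2})$. By (A.4), $|\mathcal R_s|\le\mathsf Cr|\delta_{\underline s}|$. By (A.2) and (A.4), the terms $\chi\,d\Upsilon$ and $\chi\sigma\,d\bar B$ are $d\mathcal O(N^{-1/2})$, and they vanish for (F3). Apply Lemma A.1 first to $\delta$ and then to (A.7).

On $\{\varrho\le t\}$ we have $\sup_{s\le t}|\delta_s|\ge r$. Markov's inequality on each unit interval bounds the probability of this event by $\mathsf C_qN^{-q/2}\sum_{k<t}\omega_k^q$. ∎

## B Analysis for the Conditional Bias

Write $\pi_s=\mathbb E_{\mathbb Q}[\,\cdot\,|\mathscr F_s]$, and $\mathrm{Cov}_s$ for the corresponding conditional covariance. We use three classical facts from nonlinear filtering; see [13] and [16, Chapters 7 and 8]. They allow the hidden process to depend on past observations. Their integrability conditions hold because all processes below have locally bounded moments.

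1. The process $\nu_s=Y_s-\int_0^sC\pi_u(\check m_{\underline u})du$ is an $(\mathscr F_s,\mathbb Q)$-Brownian motion.
2. $\mathbb E_0[\check Z_t|\mathscr F_t]=\mathcal E_t(\pi_s(\check m_{\underline s}))$.
3. Let $dx=a\,ds+dn$ be scalar, where $n$ is a martingale with $d\langle n,I\rangle=c\,ds$. Then

$$d\pi_s(x_s)=\pi_s(a_s)ds+\big\langle\pi_s(c_s)+\mathrm{Cov}_s(x_s,Ce_{\underline s}),\,d\nu_s\big\rangle.\tag{B.1}$$

In (B.1) we replaced $\check m$ by $e$ inside the covariance. This is allowed because $M^l$ is $\mathscr F_s$-adapted.

The next proposition gains a factor $N^{-1/2}$ over Lemma A.2. A similar gain under $\mathbb P$ is proved in [7, Theorem 2.4]. There the ensemble noise is independent of the data, which is not the case under $\mathbb Q$.

**Proposition B.1.** *For $x\in\{\delta,e\}$, let $\hat x_s=\pi_s(x_s)$. Then $\hat x_s=\mathcal O(\omega_s/N)$ and $\pi_s(x_{\underline s})-\hat x_s=\mathcal O(\omega_s\sqrt\Delta/N)$.*

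*Proof.* By Lemma A.2, $\mathcal R_s$ and all conditional covariances between $\delta$ and $e$, or of $e$ with itself, are $\mathcal O(\omega_s/N)$. Apply (B.1) on one grid cell to the constant process $x_{\underline s}$. This gives

$$\pi_s(x_{\underline s})=\hat x_{\underline s}+\mathcal O(\omega_s\sqrt\Delta/N).\tag{B.2}$$

Next apply (B.1) to (A.3) and (A.7):

$$\begin{aligned}d\hat\delta_s&=\big[\mathcal A_s\pi_s(\delta_{\underline s})+\pi_s(\mathcal R_s)\big]ds+\sum_a\mathrm{Cov}_s\big(\delta_s,(Ce_{\underline s})_a\big)d\nu^a_s,\\ d\hat e_s&=F^l_s\pi_s(e_{\underline s})ds+\big[\pi_s(\delta_{\underline s})+\mathrm{Cov}_s(e_s,e_{\underline s})\big]C^\top d\nu_s.\end{aligned}\tag{B.3}$$

The initial sample moments are unbiased, so $\hat\delta_0=0$ and $\hat e_0=0$. By (B.2), the first equation reads $d\hat\delta_s=\mathcal A_s\hat\delta_{\underline s}ds+d\mathcal O(\omega_s/N)$. Lemma A.1 and (B.2) give both claims for $\delta$. The second equation then reads $d\hat e_s=F^l_s\hat e_{\underline s}ds+d\mathcal O(\omega_s/N)$, and the claims for $e$ follow in the same way. ∎

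**Lemma B.2.** *Under (A2), for $d_x<N\le\infty$,*

$$M^l_{\underline s}-\mathcal M_s=-b_s+\mathcal O(\Delta),\qquad\text{where }b_s=P^l_{\underline s}C^\top(\nu_s-\nu_{\underline s}).$$

*Proof.* We may assume $\Delta>0$. By (2.2),

$$dM^l_s=AM^l_{\underline s}ds+P^l_{\underline s}C^\top\big(d\nu_s+C\pi_s(e_{\underline s})ds\big).$$

Lemma A.1 with $\mathcal A=A$ gives $M^l=\mathcal O(1)$. It follows that $dY=d\mathcal O(1)$ and $M^l_s-M^l_{\underline s}=b_s+\mathcal O(\Delta)$. By (A.1), the difference $x=M^l-\mathcal M$ therefore solves

$$dx_s=\big[(A-\mathcal P_sS)x_s-F^l_sb_s\big]ds+d\mathcal O(\Delta),\qquad x_0=0.$$

The process $y_s=(\underline s+\Delta-s)F^l_sb_s$ vanishes at both ends of each cell, so it is continuous. It satisfies $y=\mathcal O(\Delta^{3/2})$ and $dy_s=-F^l_sb_sds+d\mathcal O(\Delta)$. Lemma A.1 applied to $x-y$ gives $x=\mathcal O(\Delta)$, which proves the claim. ∎

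### B.1 Proof of Theorem 3.1

Let $a_s$ be either $M^l_{\underline s}$ or $\mathcal M_s$. Put $H'_s=C(\check m_{\underline s}-a_s)$ and $H_s=\pi_s(H'_s)$. By the definition of $I$ and facts 1 and 2,

$$\begin{aligned}\log\frac{\check Z_t}{\mathcal E_t(a_s)}&=\int_0^t\langle H'_s,dI_s\rangle+\frac12\int_0^t|H'_s|^2ds,\\ \log\frac{\mathbb E_0[\check Z_t|\mathscr F_t]}{\mathcal E_t(a_s)}&=\int_0^t\langle H_s,d\nu_s\rangle+\frac12\int_0^t|H_s|^2ds.\end{aligned}\tag{B.4}$$

The $\mathbb Q$-expectations of these expressions are relative entropies. Pinsker's inequality yields

$$\big(\mathbb E_0|\check Z_t-\mathcal E_t(a_s)|\big)^2\le\mathbb E_{\mathbb Q}\int_0^t|H'_s|^2ds,\qquad\big(\mathbb E_0\big|\mathbb E_0[\check Z_t|\mathscr F_t]-\mathcal E_t(a_s)\big|\big)^2\le\mathbb E_{\mathbb Q}\int_0^t|H_s|^2ds.$$

Take $a_s=M^l_{\underline s}$. By Lemma A.2 and Proposition B.1, the right-hand sides are at most $\mathsf C\bar t/N$ and $\mathsf C\bar t/N^2$. By (A.6), and (A.8) with $q=4$, removing the localization costs at most

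$$2\min(1,\mathsf C\bar t/N^2)\le\mathsf C\sqrt{\bar t}/N.$$

Together with (A.5) this proves (3.1). For the last claim, take $N=\infty$ and $a_s=\mathcal M_s$. Then $H'=\mathcal O(\sqrt\Delta)$ by Lemma B.2. ∎

## C Analysis for the Log-Normal Limits

In this appendix we consider (F1) or (F2), and use the weight

$$\eta_s=N^{-1/2}+\Delta^{1/2}+e^{-\lambda s}.$$

Suppose that $N<\infty$ and $s\le t\le N^3$. Then (A.8) gives $1-\chi_s=\mathcal O(N^{-1})$. Combining this with (A.1), (A.4) and Lemma A.2,

$$\mathcal R_s=-\delta_sS\delta_s+\mathcal O(\eta_s/N),\qquad\chi_s\tilde p_s=P+\mathcal O(\eta_s),\qquad\chi_s\sigma\sigma^\top(p_{\underline s})=\Sigma+\mathcal O(\eta_s).\tag{C.1}$$

We extend $\nu$ to negative times by an independent Brownian motion.

**Proposition C.1.** *For $s\le t\le N^3$ we have $N\hat e_s=g_s+\mathcal O(\eta_s)$. Here $g$ is a stationary ergodic functional of the increments of $\nu$, and the functional does not depend on $N$ or $l$. It has the form*

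$$g_s=\int_{-\infty}^se^{(s-u)F}JC^\top d\nu_u+(\text{a triple Wiener integral}),$$

*and $\mathbb E_{\mathbb Q}|Cg_s|^2=\kappa$.*

*Proof.* Consider the polynomials

$$\psi_s(z)=\langle z,e_s\rangle+\tfrac12\langle z,\delta_sz\rangle,\qquad f(z)=\tfrac12\langle z,\Sigma z\rangle\big(1+\langle z,Pz\rangle\big).$$

Estimates for polynomials are understood coefficient by coefficient.

*The linear term.* In (B.3), Proposition B.1 lets us replace $\mathcal A_s$, $F^l_s$ and $\pi_s(x_{\underline s})$ by $\mathcal A$, $F$ and $\hat x_s$. Together with Lemma A.2, it also lets us replace $\mathrm{Cov}_s(x_s,e_{\underline s})$ by $\pi_s(x_s\otimes e_s)$. Each replacement costs $\mathcal O(\eta_s/N)$. Using (C.1) for $\mathcal R$, we get

$$d\pi(\psi)=\big[\mathcal L\pi(\psi)-\tfrac12\pi(|C\delta z|^2)\big]ds+\big\langle C\pi(\delta z+\psi e),d\nu\big\rangle+d\mathcal O(\eta/N).$$

*The quadratic term.* By (A.3) and (A.7), the drift of $\psi$ is $\mathcal L\psi+\mathcal O(\eta/\sqrt N)$. Its bracket with $I$ has density $C\delta z+\mathcal O(\eta/\sqrt N)$. The martingales $I$, $\bar B$ and $\Upsilon$ are mutually orthogonal, so (A.2) and (C.1) give

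$$d\langle\psi\rangle=\big[\,|C\delta z|^2+2f/N+\mathcal O(\eta/N)\big]ds.$$

Apply Itô's formula and (B.1) to $\psi^2/2$. We have $\psi\mathcal L\psi=\mathcal L(\psi^2/2)$, and the covariance term in (B.1) is $\mathcal O(N^{-3/2})$. Hence

$$d\pi(\tfrac12\psi^2)=\big[\mathcal L\pi(\tfrac12\psi^2)+\tfrac12\pi(|C\delta z|^2)+f/N\big]ds+\big\langle C\pi(\psi\,\delta z),d\nu\big\rangle+d\mathcal O(\eta/N).$$

*Closure.* Add the two equations. The terms $|C\delta z|^2$ cancel, and $\nabla(\psi+\frac12\psi^2)=(1+\psi)(e+\delta z)$. The polynomial $\Psi^N_s=N\pi_s(\psi_s+\frac12\psi_s^2)$ therefore solves

$$d\Psi^N_s=(\mathcal L\Psi^N_s+f)ds+\big\langle C\big(\nabla\Psi^N_s-\nabla\Psi^N_s(0)\big),d\nu_s\big\rangle+d\mathcal O(\eta_s).\tag{C.2}$$

This system is triangular in the degree. Without the remainder it has a stationary solution $\Psi$, whose homogeneous parts are $\Psi^{[4]}=h$ and, for $j=3,2,1$,

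$$\Psi^{[j]}_s=\mathbf 1_{j=2}\,\tfrac12\langle z,Jz\rangle+\sum_a\int_{-\infty}^se^{(s-u)\mathcal L}\partial_a\Psi^{[j+1]}_u\,d\nu^a_u.$$

The difference $\Psi^N-\Psi$ is $\mathcal O(1)=\mathcal O(\eta_0)$ at time zero. Apply Lemma A.1 successively to its parts of degree $4,3,2,1$. This gives $\Psi^N_s-\Psi_s=\mathcal O(\eta_s)$.

The linear part of $\Psi^N_s$ is $N\langle z,\hat e_s\rangle$, so we define $g$ by $\Psi^{[1]}_s=\langle z,g_s\rangle$. It is ergodic, being a shift-equivariant function of Brownian increments. Iterating the last display gives the stated form. The single and triple integrals are orthogonal, and by Itô's isometry they contribute $\kappa_2$ and $\kappa_4$ to $\mathbb E_{\mathbb Q}|Cg_s|^2$. ∎

### C.1 Proof of Theorem 3.2

Suppose first that $v<\infty$. Then $t=O(N^2)$, so by (A.5), (A.6) and (A.8) we may replace $Z^{N,l}_t$ by $\check Z_t$. The case $v=0$ follows from Theorem 3.1. We therefore assume $v>0$, which forces $t\to\infty$. We use (B.4) with $a_s=\mathcal M_s$. Terms involving $N$ or $\Delta$ are omitted below when $N=\infty$ or $l=\infty$.

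*Step 1: the bracket for (b).* Let $\beta_s=\Delta^{-1/2}CPC^\top(\nu_s-\nu_{\underline s})$. Propositions B.1 and C.1 and Lemma B.2 give

$$H_s=N^{-1}Cg_s-\sqrt\Delta\,\beta_s+\mathcal O\big(\eta_s(N^{-1}+\sqrt\Delta)\big).\tag{C.3}$$

We take time averages over $[0,t]$, with limits in $\mathbb L_1(\mathbb Q)$.

- The average of $|Cg_s|^2$ tends to $\kappa$, by the ergodic theorem.
- The average of $|\beta_s|^2$ tends to $\gamma$, since different cells are independent and identically distributed.
- In the average of $\langle Cg_s,\beta_s\rangle$ we can replace $g_s$ by $g_{\underline s}$ at a cost $\mathcal O(\sqrt\Delta)$. What remains is a sum of $t/\Delta$ martingale differences, each $\mathcal O(\Delta/t)$. It tends to zero.
- The average of $\eta_s$ tends to zero.

Hence $\int_0^t|H_s|^2ds\to v$.

*Step 2: the bracket for (a).* Let $u=\sqrt Ne$ and $D=\sqrt N\delta$. Since $\nu_s-\nu_{\underline s}=I_s-I_{\underline s}+\mathcal O(\Delta)$, Lemma B.2 gives

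$$H'_s=N^{-1/2}Cu_{\underline s}-CPC^\top(I_s-I_{\underline s})+\mathcal O(\eta_s\sqrt\Delta).$$

By Itô's formula, (A.2), (C.1) and the identity $F^\top K+KF=-S$,

$$\begin{aligned}d(D\otimes D)&=\big[\mathcal A(D\otimes D)+\Gamma(P,\Sigma)+\mathcal O(\eta)\big]ds+dn,\\ d(u^\top Ku)&=\big[-|Cu|^2+\mathrm{tr}\big(K(\Sigma+DSD)\big)+\mathcal O(\eta)\big]ds+dn',\end{aligned}$$

where the martingales $n,n'$ have $\mathcal O(1)$ diffusion coefficients. Integrate over $[0,t]$ and divide by $t$. The boundary terms and the martingales vanish in the limit. The first equation shows that the average of $D\otimes D$ tends to

$$-\mathcal A^{-1}\Gamma(P,\Sigma)=\int_0^\infty\Gamma(P^{(s)},\Sigma^{(s)})ds.$$

Contracting with $S$, and then using the second equation, we obtain

$$\frac1t\int_0^tD_sSD_s\,ds\to\Omega,\qquad\frac1t\int_0^t|Cu_s|^2ds\to\alpha.\tag{C.4}$$

We have $u_s-u_{\underline s}=\mathcal O(\sqrt\Delta)$, and the other terms are handled as in Step 1. Hence $\int_0^t|H'_s|^2ds\to v$.

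*Step 3: return to $\mathbb P$.* Let $\Lambda=\check Z_t/Z_t$ in case (a), and $\Lambda=\mathbb E[\check Z_t|\mathscr F_t]/Z_t$ in case (b). In each case $\Lambda=d\mathbb Q/d\mathbb P$ on the relevant $\sigma$-field. A continuous martingale whose bracket converges in probability to $v$ is asymptotically $\mathcal N(0,v)$. So (B.4) gives $\log\Lambda\Rightarrow\mathcal N(v/2,v)$ under $\mathbb Q$.

Both $1/\Lambda$ and its weak limit have mean one under $\mathbb Q$, so $1/\Lambda$ is uniformly integrable. For bounded continuous $\varphi$ we can thus pass to the limit in $\mathbb E\varphi(\Lambda)=\mathbb E_{\mathbb Q}[\varphi(\Lambda)/\Lambda]$, as in Le Cam's third lemma. This gives $\Lambda\Rightarrow\mathrm{LN}(v)$ under $\mathbb P$.

*Step 4: the case $v=\infty$.* Let $\Lambda_t$ now denote either ratio without localization. It is a positive $\mathbb P$-martingale of mean one, so $\mathbb E\sqrt{\Lambda_t}$ is nonincreasing in $t$. Given $v'<\infty$, choose integers $t'\le t$ for which the hypothesis holds with limit $v'$. Then

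$$\limsup\mathbb E\sqrt{\Lambda_t}\le\lim\mathbb E\sqrt{\Lambda_{t'}}=e^{-v'/8}.$$

As $v'$ is arbitrary, $\Lambda_t\to0$ in probability.

Finally, $\mathbb E|\Lambda_t-1|=2\mathbb E(1-\Lambda_t)^+$. The integrand on the right is bounded and continuous, and integrating it against $\mathrm{LN}(v)$ gives the last formula in (b). ∎

## D Analysis for the Multilevel Estimators and the Posterior

### D.1 Proof of Theorem 3.3

*(a)* Each ensemble in a coupled pair is marginally a copy of (2.1). Subtract $Z^L_t=Z^{l_*}_t+\sum_l(Z^l_t-Z^{l-1}_t)$ and apply (3.1) to each term.

*(b)* Given the data, $\exp(U^{ML}_t)$ is a product of independent positive factors. It suffices to show that $Z^{N,L}_t/Z^{N,L-1}_t$ has infinite conditional mean, where $N=N_L$.

Let $\Delta=\Delta_L$ and $s_j=t-(5-j)\Delta$ for $0\le j\le5$. Among these points, $s_1,s_3,s_5$ lie on the coarse grid. Condition on $Y$, on the initial particles, and on the $B^i$ up to time $s_0$. Constants in this proof may depend on what is conditioned on.

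Split the increments of $(B^i)_i$ over the four cells of $[s_0,s_4]$ into their averages $\bar b$ over $i$ and their centred parts $\tilde b$. These are independent nondegenerate Gaussian vectors in their respective spaces. The random quantities still entering the ratio are the fine means $m_1,\dots,m_4$ at $s_1,\dots,s_4$ and the coarse means $m^c_1,m^c_3$ at $s_1,s_3$. All of them are polynomials in $(\bar b,\tilde b)$.

We first choose $\bar b$ so that the fine filter makes no correction. Let $m^*_j=C^+(Y_{s_{j+1}}-Y_{s_j})/\Delta$, where $C^+$ is the pseudo-inverse. Then

$$C^\top(Y_{s_{j+1}}-Y_{s_j}-\Delta Cm^*_j)=0.$$

Since $Q^{1/2}$ is invertible, there is a value $\bar b^*$ that produces $m_j=m^*_j$ for $1\le j\le4$ and is nonzero only in the components multiplied by $Q^{1/2}$. This value does not depend on $\tilde b$, because the gain terms at $s_1,s_2,s_3$ vanish.

At $\bar b=\bar b^*$, the coarse mean $m^c_1$ does not depend on $\tilde b$, and it involves $Y$ only up to time $s_2$. Consequently

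$$y:=C^\top(Y_{s_3}-Y_{s_1}-2\Delta Cm^c_1)\ne0\quad\text{almost surely}.$$

As $y$ lies in the range of $C^\top$, we also have $Cy\ne0$. Moreover $m^c_3=p^c_1y+\text{const}$, where $p^c_1$ is the coarse covariance at $s_1$.

We now make this covariance large. Let $\tilde b^*$ displace particles 1 and 2 by $y$ and $-y$ during $[s_0,s_1]$, again through the components multiplied by $Q^{1/2}$, and let it vanish otherwise. If $|\tilde b-\rho\tilde b^*|\le1$, then

$$p^c_1=\frac{2\rho^2}{N-1}\,yy^\top+O(\rho).$$

For large $\rho$ it follows that $|Cm^c_3|\ge c\rho^2$ with $c>0$, while the other means stay bounded. The means are polynomials, so for a large enough fixed $k$ both statements persist, with a smaller $c$, when $|\bar b-\bar b^*|\le\rho^{-k}$.

The event so defined has probability at least $e^{-\mathsf C\rho^2}$. On it, $\log Z^{N,L}_t$ is bounded and $-\log Z^{N,L-1}_t\ge c'\rho^4$ with $c'>0$. Letting $\rho\to\infty$ shows that the conditional mean is infinite. ∎

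### D.2 Proof of Theorem 4.1

The matrix $P$ is an exponentially stable equilibrium of the Riccati flow and depends continuously on $\theta$. Hence $\lambda$, $r$, $l_0$ and all constants above can be chosen locally uniformly in $\theta$, and so uniformly by compactness.

*(a)* Put $a_\theta=\mathbb E[Z^{N,l}_{t,\theta}|\mathscr F_t]$ and $b_\theta=Z_{t,\theta}$. The triangle inequality gives

$$\|\Pi^{N,l}_t-\Pi_t\|_{TV}\le\Pi(|a-b|)/\Pi(b).$$

The marginal law of the data has density $\Pi(b)$ with respect to $\mathbb P_0$. The expected distance is therefore at most $\int\mathbb E_0|a_\theta-b_\theta|\,\Pi(d\theta)$. Now use (A.5) and Theorem 3.1.

*(b)* The idea is that the score is centred under the true posterior but not under $\mathbb Q$. A dot denotes differentiation in $\theta$. The normalized score is

$$\varsigma=t^{-1/2}\partial_\theta\log Z_{t,\theta}=t^{-1/2}\int_0^t\langle C\dot{\mathcal M}_s,\,dY_s-C\mathcal M_sds\rangle,$$

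where

$$d\dot{\mathcal M}_s=(A-\mathcal P_sS)\dot{\mathcal M}_sds+\dot{\mathcal P}_sC^\top(dY_s-C\mathcal M_sds).$$

Lemma A.1, applied to the differentiated Riccati equation, gives $\dot{\mathcal P}_s=J_0+\mathcal O(e^{-\lambda s})$ with $J_0=\int_0^\infty Q_0^{(s)}ds$. Under $\mathbb Q$ we have $dY-C\mathcal M\,ds=d\nu+H\,ds$, with $H=\mathcal O(1/N)$. Another application of Lemma A.1 gives

$$\dot{\mathcal M}_s=\int_{-\infty}^se^{(s-u)F}J_0C^\top d\nu_u+\mathcal O(\eta_s).$$

Thus $\varsigma$ is bounded in $\mathbb L_2(\mathbb Q)$, uniformly in $\theta$. The same argument with $H=0$ bounds it in $\mathbb L_2(\mathbb P)$. By (C.3) and the orthogonality of single and triple Wiener integrals,

$$\mathbb E_{\mathbb Q}\,\varsigma\to\sqrt\tau\int_0^\infty\mathrm{tr}\big[(Ce^{sF}J_0C^\top)^\top Ce^{sF}JC^\top\big]ds=\frac{\sqrt\tau}{4\pi}\int_{\mathbb R}\mathrm{tr}\big[T_yQ_0T_y^*\,T_y\Sigma T_y^*\big]dy>0,\tag{D.1}$$

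where $T_y=C(iy\,Id-F)^{-1}$. The equality is Plancherel's identity, since $Ce^{sF}JC^\top$ is an autocovariance function with Fourier transform $T_y\Sigma T_y^*$, and likewise for $J_0$ and $Q_0$.

Suppose now that $\overline{\mathbb E}\|\Pi^{N,\infty}_t-\Pi_t\|_{TV}\to0$ along a subsequence. Let $\Lambda=a_\theta/b_\theta$, let $\check\Lambda$ be its localized version, and let $\bar\Lambda=\overline{\mathbb E}[\Lambda|\mathscr F_t]$. By Theorem 3.2, $\Lambda$ converges in law to a mixture of laws $\mathrm{LN}(v)$ with bounded $v$. As the means equal one, $\Lambda$ is uniformly integrable, and so is $\bar\Lambda$. Consequently

$$\overline{\mathbb E}|\Lambda-\bar\Lambda|=2\,\overline{\mathbb E}\big[\bar\Lambda\,\|\Pi^{N,\infty}_t-\Pi_t\|_{TV}\big]\to0.$$

We also have $\overline{\mathbb E}|\Lambda-\check\Lambda|\to0$, by (A.6) and (A.8). Fix $k\ge1$ and put $\Lambda'=\min(\bar\Lambda,k)$. Jensen's inequality and the finite third moment of the limiting mixture give

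$$\limsup\overline{\mathbb E}|\check\Lambda-\Lambda'|\le\limsup\overline{\mathbb E}(\Lambda-k)^+\le\mathsf Ck^{-2}.$$

The variable $\Lambda'$ is a bounded function of the data alone. If $\varpi$ is the prior density, integration by parts in $\theta$ gives

$$\overline{\mathbb E}[\Lambda'\varsigma]=-t^{-1/2}\int\mathbb E_\theta[\Lambda']\,\dot\varpi(\theta)\,d\theta\to0.$$

By the Cauchy–Schwarz inequality,

$$\limsup\big|\overline{\mathbb E}[\check\Lambda\varsigma]\big|^2\le\limsup\,\overline{\mathbb E}|\check\Lambda-\Lambda'|\;\overline{\mathbb E}\big[(\check\Lambda+k)\varsigma^2\big]\le\mathsf C/k.$$

Since $k$ is arbitrary, $\overline{\mathbb E}[\check\Lambda\varsigma]=\int\mathbb E_{\mathbb Q}\varsigma\,\Pi(d\theta)$ tends to zero. By dominated convergence, this contradicts (D.1). ∎
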